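# Asymptotic normality in the varying-coefficient mixture of experts model: a short proof from one gradient inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in the varying-coefficient mixture-of-experts model rests on a theorem of Zhao, Greenwood and Zhang: the local linear likelihood has a consistent local maximizer that is asymptotically normal, with an explicit bias and covariance. Because a mixture log-likelihood is not concave, such results are usually reached through a preliminary consistency theorem or a fixed-point argument. We give a short proof that needs neither. We centre the fit at the least-squares line of the true coefficient curve, which removes the bias term from the score. We then maximize over a small ball and apply the first-order optimality inequality once. This gives existence, consistency, the rate and a linear representation together. The argument covers any number of components, and we state the regularity conditions in full and examine their scope.

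**Key words:** Asymptotic normality; local likelihood; mixture of experts; variational inequality; varying-coefficient models.

## 1. Introduction

In a population with hidden subgroups, both the membership probabilities and the regression within each subgroup may drift over time. Motivated by gene expression in the developing mouse cortex, Zhao et al. (2026) describe such populations by the *varying-coefficient mixture-of-experts* (VCMoE) model, in which every coefficient of a mixture of experts (Jacobs et al., 1991) is a smooth function of an index. Their main asymptotic result, Theorem 1, gives the limiting distribution of a local linear likelihood estimator. Its proof builds on a separate consistency lemma.

Any proof must deal with two obstacles. The criterion is not concave, so a suitable maximizer has to be located. The fitted line also differs from the true curve, so the local model is misspecified.

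For concave criteria, the first obstacle is removed by comparing the maximizer with that of a quadratic approximation (Hjort and Pollard, 1993; Fan et al., 1995). That argument does not apply directly to mixtures. Local likelihood theory for multiparameter models was developed by Aerts and Claeskens (1997), and for mixtures by Huang et al. (2013, 2018).

The closest and most economical treatment we know is that of Kristensen and Lee (2019, Theorems 2 and 3), in a time-series setting. They handle the second obstacle by evaluating the scores on the true curve, where they have mean zero, and we borrow this device. Their proof first obtains consistency from a uniform law of large numbers and an identification condition. It then expands the score equation, controls and inverts a sample Hessian at an intermediate point, and makes a second expansion for the bias.

Another route is Banach's fixed-point theorem (Kuchibhotla, 2018), which gives a root of the score equation together with its expansion. In the present problem one must verify the contraction property, show that the root is a maximum, and still analyze the misspecified score.

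In this article, we shorten the proof in two ways.

1. We centre the fit at the kernel-weighted least-squares line of the true curve. The approximation error is then orthogonal to the local design and drops out of the score to first order. The bias is just that of the deterministic average $\int K(t)\theta(u+ht)\,dt$.
2. We maximize over a small ball and use the fact that the criterion cannot increase from the maximizer towards the solution of the linearized problem. This one inequality shows that the two points are close. Consistency and the existence of an unconstrained local maximizer follow as consequences.

Both ideas have precedents. Hjort and Jones (1996) view a local likelihood estimator as aiming at a best local approximation. The inequality is the standard stability argument for variational inequalities (Kinderlehrer and Stampacchia, 1980), and Loh and Wainwright (2015) use it in the direction of the true parameter to bound the error of non-convex M-estimators. Our contribution is to combine these ideas so that one expansion and one inequality prove the whole theorem.

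Section 2 recalls the model. Section 3 states the conditions and results, and Section 4 discusses them. All proofs are in the Supplementary Material at the end of the article, where Section S1 contains the entire proof of the main theorem.

## 2. Varying-coefficient mixture of experts model

We observe $(U_i,x_i,z_i,Y_i)$ for $i=1,\dots,n$. Here $U_i$ is a scalar index, $x_i$ and $z_i$ are the gating and expert covariates, and $Y_i$ is the response. Given $U_i=v$ and the covariates, $Y_i$ has density

$$
\sum_{c=1}^C \pi_c\{x_i;\beta(v)\}\,\phi\{y\mid \eta_c(z_i;\alpha_c(v)),\,\delta_c(v)\}. \tag{1}
$$

The $\pi_c$ are gating probabilities, and $\phi$ is an expert density with mean $\eta_c$ and dispersion $\delta_c$. Zhao et al. (2026) state their theorem for $C=2$ with a logistic gate. We allow any fixed $C$.

Collect the free coefficients in $\theta(v)\in\mathbb R^d$. Let $\ell_i(\vartheta)$ be the logarithm of (1) at $y=Y_i$, with $\theta(v)$ replaced by a generic value $\vartheta$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

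## 3. Estimation

### 3.1. Local estimator

Fix an interior point $u$ of the support of $U$, a kernel $K$ and a bandwidth $h=h_n$. Put

$$
t_i=\frac{U_i-u}{h},\qquad k_i=\frac{K(t_i)}{nh},\qquad v_2=\int t^2K(t)\,dt,\qquad \tau=\int K^2(t)\,dt .
$$

The local linear log-likelihood is

$$
\mathcal L_n(a,b)=\sum_i k_i\,\ell_i(a+bt_i),\qquad a,b\in\mathbb R^d. \tag{2}
$$

All sums run over the observations with $k_i>0$. A local maximizer $(\hat a,\hat b)$ of (2) gives the estimator $\hat\theta(u)=\hat a$. Since $\hat b$ estimates $h\theta'(u)$, we call the maximizer *consistent* if $(\hat a,\hat b)\to(\theta(u),0)$ in probability.

### 3.2. Asymptotic properties

Define the score and the negative Hessian on the true curve by

$$
s_i=\nabla\ell_i\{\theta(U_i)\},\qquad H_i=-\nabla^2\ell_i\{\theta(U_i)\}.
$$

We use the following regularity conditions.

**(C 1)** The observations are independent and identically distributed and follow (1). The density $f$ of $U$ is continuous and positive at $u$.

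**(C 2)** The function $\theta(\cdot)$ is twice differentiable at $u$.

**(C 3)** On an open convex neighbourhood $\mathcal B$ of $\theta(u)$, the function $\ell_i$ is twice differentiable and
$$|\nabla^2\ell_i(\vartheta)-\nabla^2\ell_i(\vartheta')|\le M_i|\vartheta-\vartheta'|,$$
where $M_i=M(U_i,x_i,z_i,Y_i)$. An envelope for the third derivatives suffices.

**(C 4)** For $v$ near $u$,
$$E(s_i\mid U_i=v)=0,\qquad E(s_is_i^\top\mid U_i=v)=E(H_i\mid U_i=v)=\mathcal I(v).$$
The information matrix $\mathcal I$ is continuous and positive definite at $u$.

**(C 5)** The kernel $K$ is a bounded symmetric probability density with bounded support. After rescaling $K$ and $h$, we take it to vanish outside $[-1,1]$.

**(C 6)** We have $h\to0$, $nh\to\infty$ and $m_n\rho_n\to0$, where, with $V=|s_1|^3+|H_1|^2+M_1$,
$$
\rho_n=(nh)^{-1/2}+h^2,\qquad m_n=1+h^{-1}E\big[V\,\mathbf 1\{|U_1-u|\le h\}\big].
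$$

The identities in (C 4) are the usual ones obtained by differentiating (1) twice under the integral sign. If $E(V\mid U_1=v)$ is bounded near $u$, then $m_n$ is bounded and (C 6) says only that $h\to0$ and $nh\to\infty$.

**Theorem 1.** *Under* (C 1)–(C 6), *with probability tending to one there is a consistent local maximizer of* (2) *for which*

$$
\sqrt{nh}\,\Big\{\hat\theta(u)-\theta(u)-\Big[\frac{h^2}{2}\theta''(u)v_2+o_p(h^2)\Big]\Big\}
\xrightarrow{D}\mathcal N\big(0,\ \tau f^{-1}(u)\,\mathcal I^{-1}(u)\big). \tag{3}
$$

*More precisely,*

$$
\hat\theta(u)=\int K(t)\,\theta(u+ht)\,dt+\{f(u)\mathcal I(u)\}^{-1}\sum_i k_is_i+o_p(\rho_n). \tag{4}
$$

*If $m_n$ is bounded, then* (3) *and* (4) *hold for every consistent local maximizer.*

Display (3) is the conclusion of Theorem 1 of Zhao et al. (2026). No restriction such as $nh^5=O(1)$ is imposed. Representation (4) shows where its terms come from: the bias from smoothing the true curve, and the variance from an average of exactly centred scores.

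### 3.3. Scope of the regularity conditions

Zhao et al. (2026) list their conditions (RC 1)–(RC 9) in a supplement that was not available to us, so we have not compared the two lists item by item. Our conditions are local versions of those customary for kernel mixture models; see, for example, Xiang and Yao (2016, Section 7). Moment assumptions in this setting may be meant conditionally on the index or unconditionally. The next result treats both readings. In it, we set $V=0$ when $\theta(U_1)\notin\mathcal B$.

**Proposition 1.** *Suppose that* (C 1)–(C 5) *hold, $h\to0$ and $nh\to\infty$.*

*(i) If $E(V\mid U_1=v)$ is bounded near $u$, then* (C 6) *holds.*

*(ii) If $EV<\infty$ and $\liminf nh^3>0$, then* (C 6) *holds. This includes the usual order $h\asymp n^{-1/5}$.*

*(iii) If $EV<\infty$, then* (C 6) *holds at almost every point of a neighbourhood of $u$, with no further restriction on $h$.*

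*(iv) The exceptional set in (iii) cannot be removed. There is a two-component Gaussian model satisfying* (C 1)–(C 5), *with all moments of $V$ finite, and a bandwidth with $h\to0$ and $nh\to\infty$, for which no consistent local maximizer satisfies* (3).

Thus some local moment condition such as (C 6) is needed for (3) to be true. The restriction to interior points is also needed. At an endpoint our proof still applies, but the constants $v_2$ and $\tau$ change (Section S3).

## 4. Discussion

The proof of Theorem 1 expands each score once and applies one optimality inequality. Its probabilistic inputs are the inequalities of Markov and Chebyshev and Lyapunov's central limit theorem. It uses no preliminary consistency result, uniform law of large numbers, fixed-point theorem or second-order test for a maximum, and it inverts no random matrix. It also does not require global identifiability or a compact parameter space.

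Like the original theorem, the result concerns a local maximizer at one point. It does not assert that a particular run of the EM algorithm finds that maximizer. The results of Zhao et al. (2026) on simultaneous bands, constant coefficients and likelihood ratio tests need control that is uniform in $u$, and are not treated here.

## Supplementary material

### S1. Proof of Theorem 1

Write $A=f(u)\mathcal I(u)$. We first record the behaviour of three kernel sums.

**Lemma 1.** *Let $\psi$ and $\psi_n$ be non-random measurable real functions on $[-1,1]$, bounded uniformly in $n$. Then*

*(a) $\sum_i k_i\psi_n(t_i)H_i=A\int K\psi_n+o_p(1)$;*

*(b) $\sum_i k_iM_i=O_p(m_n)$;*

*(c) $\sqrt{nh}\,\sum_i k_i\psi(t_i)s_i\xrightarrow{D}\mathcal N\big(0,\,A\int K^2\psi^2\big)$.*

*Proof.* The sum in (a) has mean
$$\int K(t)\psi_n(t)\,(f\mathcal I)(u+ht)\,dt=A\int K\psi_n+o(1),$$
and its entries have variance $O\{m_n/(nh)\}=o(1)$. The sum in (b) is nonnegative with mean $O(m_n)$.

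In (c), the summands are independent and centred. Their covariances add up to
$$\int K^2(t)\psi^2(t)\,(f\mathcal I)(u+ht)\,dt\to A\int K^2\psi^2,$$
and their third absolute moments add up to $O\{m_n(nh)^{-1/2}\}=o(1)$. These are the hypotheses of Lyapunov's theorem. ∎

**Step 1: centring.** Let $a_0+b_0t$ be the least-squares line of $t\mapsto\theta(u+ht)$ with weight $K$, and let $r$ be its residual:

$$
a_0=\int K(t)\theta(u+ht)\,dt,\qquad b_0=\frac1{v_2}\int tK(t)\theta(u+ht)\,dt,\qquad r(t)=\theta(u+ht)-a_0-b_0t .
$$

Since $K$ is a symmetric density,

$$
\int K(t)r(t)\,dt=\int tK(t)r(t)\,dt=0. \tag{5}
$$

Taylor's formula for $\theta$ at $u$ gives

$$
a_0=\theta(u)+\frac{h^2}{2}\theta''(u)v_2+o(h^2),\qquad b_0=h\theta'(u)+o(h^2),\qquad \sup_{|t|\le1}|r(t)|=O(h^2). \tag{6}
$$

Use the coordinate $\xi=(a-a_0,\,b-b_0)\in\mathbb R^{2d}$, and let $P_i$ be the $d\times2d$ matrix $(I_d,\ t_iI_d)$. Then (2) becomes

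$$
L(\xi)=\sum_i k_i\,\ell_i\{\theta(U_i)+\Delta_i\},\qquad \Delta_i=P_i\xi-r(t_i).
$$

We work on the ball $|\xi|\le\varepsilon_n$, where $\varepsilon_n=(\rho_n/m_n)^{1/2}$. By (C 6),

$$
\rho_n/\varepsilon_n\to0,\qquad m_n\varepsilon_n\to0. \tag{7}
$$

In particular $\varepsilon_n\to0$. For large $n$, therefore, $\theta(U_i)$ and $\theta(U_i)+\Delta_i$ lie in $\mathcal B$ whenever $k_i>0$ and $\xi$ is in the ball.

**Step 2: one expansion.** By (C 3), $\nabla\ell_i\{\theta(U_i)+\Delta_i\}$ is within $M_i|\Delta_i|^2/2$ of $s_i-H_i\Delta_i$. Hence

$$
\nabla L(\xi)=\sum_i k_iP_i^\top s_i-\Big(\sum_i k_iP_i^\top H_iP_i\Big)\xi+\sum_i k_iP_i^\top H_i\,r(t_i)+R(\xi),
$$

where $|R(\xi)|\le\sum_i k_iM_i|\Delta_i|^2$. Lemma 1 handles the four terms in turn.

- The first term, which we call $S$, is $O_p\{(nh)^{-1/2}\}$ by (c).
- The matrix in parentheses is $J+o_p(1)$ by (a), where $J=\operatorname{diag}(A,v_2A)$ is positive definite.
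- The third term is $o_p(h^2)$, by (5) and by (a) applied to the coordinates of $r(t)/h^2$ and $t\,r(t)/h^2$.
- By (b) and (6), $|R(\xi)|\le O_p(m_n)(\varepsilon_n+h^2)(|\xi|+h^2)$, and $m_n(\varepsilon_n+h^2)\to0$.

None of these $O_p$ and $o_p$ factors depends on $\xi$. Put $\tilde\xi=J^{-1}S=O_p(\rho_n)$. We have shown that, for some $\kappa_n=o_p(1)$,

$$
\big|\nabla L(\xi)-J(\tilde\xi-\xi)\big|\le\kappa_n\,(|\xi|+h^2)\qquad\text{for all }|\xi|\le\varepsilon_n. \tag{8}
$$

**Step 3: one inequality.** Let $\hat\xi$ maximize $L$ over the closed ball. It can be chosen measurably, because a function that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable maximizer (Jennrich, 1969, Lemma 2). Let $\lambda>0$ be the smallest eigenvalue of $J$, and put $D=|\tilde\xi-\hat\xi|$.

With probability tending to one, $\kappa_n\le\lambda/2$ and, by (7), $\tilde\xi$ lies in the ball. The segment from $\hat\xi$ to $\tilde\xi$ then lies in the ball, so the derivative of $L$ at $\hat\xi$ along it is not positive. By (8),

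$$
0\ \ge\ (\tilde\xi-\hat\xi)^\top\nabla L(\hat\xi)\ \ge\ \lambda D^2-\kappa_n\,(D+|\tilde\xi|+h^2)\,D. \tag{9}
$$

It follows that $D\le 2\lambda^{-1}\kappa_n(|\tilde\xi|+h^2)$, and so

$$
\hat\xi=\tilde\xi+o_p(\rho_n). \tag{10}
$$

In particular $|\hat\xi|=O_p(\rho_n)=o_p(\varepsilon_n)$. With probability tending to one, $\hat\xi$ is therefore interior to the ball, and $(\hat a,\hat b)=(a_0,b_0)+\hat\xi$ is a local maximizer of (2). It is consistent by (6).

**Step 4: the limit.** The first $d$ coordinates of (10) read
$$\hat\theta(u)=a_0+A^{-1}\sum_i k_is_i+\zeta_n\rho_n,\qquad \zeta_n=o_p(1),$$
which is (4). Since $\rho_n=h^2+(nh)^{-1/2}$, Lemma 1(c) gives

$$
\sqrt{nh}\,\{\hat\theta(u)-a_0-\zeta_nh^2\}=A^{-1}\sqrt{nh}\sum_i k_is_i+\zeta_n\xrightarrow{D}\mathcal N(0,\tau A^{-1}).
$$

Substituting $a_0$ from (6) yields (3).

Finally, suppose that $m_n$ is bounded, and let $\hat\xi=o_p(1)$ correspond to any consistent local maximizer. The radius entered the proof only through (7). We may thus let $\varepsilon_n\to0$ so slowly that (7) holds and $P(|\hat\xi|\le\varepsilon_n)\to1$. With probability tending to one $\nabla L(\hat\xi)=0$, so (9) holds again, and (3) and (4) follow as before. ∎

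### S2. Proof of Proposition 1

(i) The function $f(v)E(V\mid U_1=v)$ is bounded near $u$, so $m_n$ is bounded.

(ii) Dominated convergence gives $hm_n\to0$, while $\rho_n/h=(nh^3)^{-1/2}+h$ is bounded.

(iii) The same $\mathcal B$ and $M$ serve all points near $u$. The function $f(v)E(V\mid U_1=v)$ is integrable. By Lebesgue's differentiation theorem, its averages over shrinking intervals have a finite limit at almost every centre. At each such point, $m_n$ is bounded for every sequence $h\to0$.

(iv) Let $U$ be uniform on $[0,1]$, let $u=1/2$, and put $q(v)=1/(1+|\log|v-u||)$. Given $U=v\ne u$, let $Z$ be symmetric, with $Z^2=1+1/q(v)$ with probability $q(v)$ and $Z^2=1$ otherwise. Then $E(Z\mid U)=0$ and $E(Z^2\mid U)=2$. All moments of $Z$ are finite, since $Z^2\le2+|\log|U-u||$.

Take a logistic gate with $x=1$, and two Gaussian experts with identity link and $z=(1,Z)^\top$. Let the true coefficients be constant, with equal weights, unit variances, intercepts $-1$ and $1$, and zero coefficients on $Z$. Then $Y$ is independent of $(U,Z)$.

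The first three derivatives of $\ell_i$ are polynomials in the posterior class probabilities and the derivatives of the component log-likelihoods. On a small ball $\mathcal B$ they are therefore bounded by a polynomial in $|Y_i|$ and $|Z_i|$. Hence all moments of $V$ are finite.

Let $\mathcal I_0$ be the information for the gate, the intercepts and the variances, and let $G$ be its block for the two intercepts. A nontrivial linear combination of these five scores, multiplied by the mixture density, has the form
$$Q_1(y)e^{-(y+1)^2/2}+Q_2(y)e^{-(y-1)^2/2},$$
with polynomials $Q_1,Q_2$ not both zero. It cannot vanish identically, because $e^{2y}$ is not a rational function. Thus $\mathcal I_0$ and $G$ are positive definite. The scores for the coefficients of $Z$ are $Z$ times those for the intercepts, so $\mathcal I(v)=\operatorname{diag}(\mathcal I_0,2G)$. Conditions (C 1)–(C 4) therefore hold, and we take any kernel satisfying (C 5).

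Now let $h=(\log n)^{1/2}/n$. The expected number of observations with $|U_i-u|\le h$ and $Z_i^2\neq1$ is at most $2nh/(1+|\log h|)$, which tends to zero. With probability tending to one, (2) is thus unchanged when each $Z_i$ is replaced by its sign.

The modified data follow the same model, with bounded $m_n$ and information $\operatorname{diag}(\mathcal I_0,G)$. By the last part of Theorem 1, every consistent local maximizer has limiting covariance $\tau G^{-1}$ for the coefficients of $Z$. Statement (3) for the original data would require $\tau(2G)^{-1}$. The $o_p(h^2)$ term cannot account for the difference, since $\sqrt{nh}\,h^2\to0$. ∎

### S3. Boundary points

Let $u$ be the left endpoint of the support, with the conditions read one-sidedly. The right endpoint is symmetric. All integrals in Section S1 now run over $[0,1]$. Put

$$
\mu_j=\int_0^1t^jK(t)\,dt,\qquad K^*(t)=\frac{\mu_2-\mu_1t}{\mu_0\mu_2-\mu_1^2}\,K(t),
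$$

so that $\int_0^1K^*=1$ and $\int_0^1tK^*=0$.

Take $a_0+b_0t$ to be the weighted least-squares line on $[0,1]$. Then $a_0=\int_0^1K^*(t)\theta(u+ht)\,dt$ and (5) holds. Also $\sup|r|=O(h^2)$, because least squares reproduces the tangent line. Steps 2 and 3 are unchanged, with the positive definite matrix

$$
J=\begin{pmatrix}\mu_0A&\mu_1A\\ \mu_1A&\mu_2A\end{pmatrix}.
$$

The first block of $J^{-1}S$ is $A^{-1}(nh)^{-1}\sum_iK^*(t_i)s_i$. Step 4 therefore gives (3) with $v_2$ replaced by $\int_0^1t^2K^*$ and $\tau$ replaced by $\int_0^1(K^*)^2$. For the uniform kernel, $K^*(t)=4-6t$, and the variance constant is $4$ instead of $1/2$.
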